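# Policy Iteration for Continuous-Time Linear-Quadratic Mean-Field Control Without Invertibility or Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Xu proved that a policy iteration reinforcement learning (RL) method solves infinite-horizon linear-quadratic mean-field control problems driven by one Brownian motion. They need all but two system coefficients, positive definite weights, an initial stabilizer, and an invertible closed-loop diffusion matrix at every step. For the same model, we give an off-policy method that needs no system coefficient, no stabilizer, and no invertibility or rank condition. The weights only have to satisfy a strict linear matrix inequality. The data are exact means and covariances under randomly switched gains on an arbitrarily short interval. Almost surely, the method decides whether the given initial states have admissible controls and, if so, converges quadratically to an optimal feedback for them. If the mean dynamics are controllable, a single randomly probed trajectory gives the same exact result, provided the state and its mean are observed continuously and without error. If a stabilizer is known, $H$ sample paths per initial state give a cost error of order $1/H$ in probability.

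## I. Introduction

Mean-field control (MFC) lets the dynamics and the cost depend on the expectations of the state and the control, so that variances can be penalized. In the linear-quadratic (LQ) case, Yong [2], [3] described the optimal and the pre-commitment optimal feedback by two Riccati equations. Huang *et al.* [4] treated the infinite horizon through generalized algebraic Riccati equations (GAREs).

Li, Li and Xu [1], building on [5], solved these GAREs from state trajectories. Their main result, Theorem 3.4, has the following requirements.

- The weights are positive definite and a stabilizer is given.
- The coefficients $B,\widehat B,C,\widehat C,D,\widehat D$ are known.
- Exact expectations over an infinite horizon are available at each step.
- The matrix $\widehat C+\widehat D\widehat K^{(i)}$ is invertible at each step $i$.

The last hypothesis concerns iterates not yet computed. It fails for every gain when, for example, $\widehat C=O$ and there are fewer controls than states.

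For stochastic LQ systems without mean-field terms in the dynamics, several such requirements have been lifted. Zhang and Li [6] and Xu *et al.* [7] gave fully model-free off-policy schemes of the type introduced by Jiang and Jiang [8]. Cao *et al.* [9] allowed indefinite weights and learned an initial stabilizer of a stabilizable system. Zhang *et al.* [10] explored regime-switching systems with several feedback gains. The papers [6], [7], [9], [10] all assume that a data matrix has full rank. No input can achieve this when the state is confined to a proper subspace. For a single trajectory of length $T$ sampled with step $h$, Liu and Wang [11] estimated the drift with error $O_p(T^{-1/2}+h)$ under an excitation assumption.

Our contributions are as follows.

(i) *Algorithm aspect.* We show that no deterministic on-policy rule can dispense with the invertibility hypothesis in general (Proposition 2.1). We therefore evaluate all policies from one short experiment with finitely many random gains. The evaluation equations may be singular, but all their solutions give the same improved policy.

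(ii) *Theoretical aspect.* Under a relaxed positivity condition on the weights and with exact moments, the method succeeds almost surely whenever admissible controls exist (Theorem 3.2). The convergence is monotone and quadratic. Under the hypotheses of [1], we recover its conclusion.

(iii) *Implementation aspect.* If $(\widehat A,\widehat B)$ is controllable, one continuous, error-free record of the state and its mean under random probing determines the data of the algorithm exactly, however short the record is (Theorem 4.1). Without controllability, but with a known stabilizer, sample averages give cost error $O_p(1/H)$ (Theorem 4.2). An example shows that this order cannot be improved in general (Proposition 4.1).

Several tools are borrowed. The Lyapunov recursion is analyzed as in Kleinman [12] and Damm and Hinrichsen [13]. Extracting a gain from a second-moment matrix is standard in semidefinite programming [14], [15], and taking that matrix in the span of the data follows De Persis and Tesi [16]. Lemma 3.1 is a universal-input argument in the spirit of Sussmann [17]; compare [18] for uncontrollable deterministic systems. Stabilizable subspaces and mean-field stabilizability are the subject of [19], [20], and we claim no novelty for the model-based facts proved below. Step 1 of Theorem 4.1 uses Bismut's argument [21]. It is also known that degenerate noise can reveal some drift parameters exactly [22]. What we add is that all relevant parameters of the mean-field system are revealed, even in dimension one.

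Section II states the problem. Section III presents the algorithm and proves its convergence. Section IV treats finitely many trajectories and gives examples.

*Notation:* $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. The range and Moore–Penrose inverse of $M$ are $\operatorname{ran}M$ and $M^\dagger$. The constant $c$ may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The problem in [1] starts at time $t$ and uses $\mathbb E[\,\cdot\,|\mathcal F_t]$. After conditioning and shifting time, we may take $t=0$ and $X(0)=x\in\mathbb R^n$. With a one-dimensional Brownian motion $W$ and an adapted $\mathbb R^m$-valued control $u$,
$$dX=(AX+\overline A\,\mathbb EX+Bu+\overline B\,\mathbb Eu)\,ds+(CX+\overline C\,\mathbb EX+Du+\overline D\,\mathbb Eu)\,dW.$$
Write $\widehat A=A+\overline A$, and likewise for the other coefficients. Put $\bar X=\mathbb EX$, $\bar u=\mathbb Eu$, $Y=X-\bar X$ and $v=u-\bar u$. Then
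$$dY=(AY+Bv)\,ds+(CY+Dv+\widehat C\bar X+\widehat D\bar u)\,dW,\qquad d\bar X=(\widehat A\bar X+\widehat B\bar u)\,ds.\tag{1}$$

Let $\xi=(Y,\bar X)$ and $\nu=(v,\bar u)$. Denote by $Z(s)$ the second-moment matrix of $(\xi(s),\nu(s))$. Since $Y$ and $v$ are centered, its four blocks $Z_{11},Z_{12},Z_{21},Z_{22}$ are block diagonal. Let $\mathbb T$ be the space of symmetric matrices with this pattern, and let $\mathbb S=\{\operatorname{diag}(M,\widehat M):M,\widehat M\in\mathcal S^n\}$. Their dimensions are
$$p=\dim\mathbb T=(n+m)(n+m+1),\qquad d=\dim\mathbb S=n(n+1).$$
With $\mathbf Q=\operatorname{diag}(Q,\widehat Q)$, $\mathbf S=\operatorname{diag}(S,\widehat S)$ and $\mathbf R=\operatorname{diag}(R,\widehat R)$, the cost of [1] is
$$J(x;u)=\int_0^\infty\langle\Lambda,Z(s)\rangle\,ds,\qquad\Lambda=\begin{pmatrix}\mathbf Q&\mathbf S^\top\\ \mathbf S&\mathbf R\end{pmatrix}.$$
A control is *admissible at $x$* if $\mathbb E\int_0^\infty(|X|^2+|u|^2)\,ds<\infty$.

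**Problem (MFC-LQ).** Knowing $\Lambda$ but no coefficient of (1), find an admissible control attaining the pre-commitment value $V(x)=\inf_uJ(x;u)$.

Set $\mathbf A=\operatorname{diag}(A,\widehat A)$, $\mathbf B=\operatorname{diag}(B,\widehat B)$, $\mathbf C_1=\operatorname{diag}(C,O)$, $\mathbf D_1=\operatorname{diag}(D,O)$ and
$$\mathbf C_2=\begin{pmatrix}O&\widehat C\\O&O\end{pmatrix},\qquad\mathbf D_2=\begin{pmatrix}O&\widehat D\\O&O\end{pmatrix}.$$
By Itô's formula, $\dot Z_{11}=\mathcal GZ$ and $Z_{11}(0)=\Sigma_x:=\operatorname{diag}(O,xx^\top)$, where $\mathcal G:\mathbb T\to\mathbb S$ is
$$\mathcal GZ=\mathbf AZ_{11}+\mathbf BZ_{21}+(\mathbf AZ_{11}+\mathbf BZ_{21})^\top+\sum_{k=1}^2[\mathbf C_k\ \mathbf D_k]\,Z\,[\mathbf C_k\ \mathbf D_k]^\top.$$
Let $\mathcal G^*$ be its adjoint. We use the following relaxed positive definite condition.

**Condition (RPDC).** There is $\mathbf P_\circ\in\mathbb S$ with $\Lambda_\circ:=\Lambda+\mathcal G^*\mathbf P_\circ>0$.

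The learner need not know $\mathbf P_\circ$. Condition (PDC) of [1] is the case $\mathbf P_\circ=O$. Conditions of this kind are customary for indefinite weights [9], [14], [23].

If $u$ is admissible at $x$, then $Z_{11}$ and $\dot Z_{11}$ are integrable, so $Z_{11}(s)\to0$. Hence $Z^u=\int_0^\infty Z(s)\,ds$ satisfies
$$\mathcal GZ^u=-\Sigma_x,\qquad J(x;u)=\langle\Lambda_\circ,Z^u\rangle+\langle\mathbf P_\circ,\Sigma_x\rangle.\tag{2}$$

### B. Gains and Stabilizers

A *gain* is a matrix $\mathbf K=\operatorname{diag}(K,\widehat K)$, acting by $u=KY+\widehat K\bar X$. Its cost is denoted by $J(x;\mathbf K)$. For $\Sigma\in\mathbb S$ put
$$\Sigma^{\mathbf K}=\begin{pmatrix}I\\\mathbf K\end{pmatrix}\Sigma\begin{pmatrix}I\\\mathbf K\end{pmatrix}^{\!\top},\qquad\mathcal L_{\mathbf K}\Sigma=\mathcal G(\Sigma^{\mathbf K}).$$
The semigroup $e^{s\mathcal L_{\mathbf K}}$ propagates second moments, so it preserves the semidefinite order.

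We call $\mathbf K$ a *stabilizer* if $\mathcal L_{\mathbf K}$ is Hurwitz. This is equivalent to the Lyapunov inequalities of [1, Proposition 2.1]. Definition 2.1 of [1] asks only for admissibility at every $x$. The two notions agree when $\widehat C+\widehat D\widehat K$ is invertible, because the matrices $\Sigma_x$ and $\mathcal L_{\mathbf K}\Sigma_x$ then span $\mathbb S$. In general they differ, as Section IV-C shows.

Let $\mathcal X\subset\mathbb R^n\times\mathbb R^n$ be a product of two subspaces, and let $\mathbb S_{\mathcal X}=\{\Sigma\in\mathbb S:\operatorname{ran}\Sigma\subset\mathcal X\}$. We say that $\mathbf K$ *preserves* $\mathcal X$ if $\mathbf A+\mathbf{BK}$ and both $\mathbf C_k+\mathbf D_k\mathbf K$ map $\mathcal X$ into itself. Then $\mathcal L_{\mathbf K}$ acts on $\mathbb S_{\mathcal X}$, with an adjoint $\mathcal L_{\mathbf K}^*$ on that space. If it is Hurwitz there, $\mathbf K$ is *stable on* $\mathcal X$.

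We use the Lyapunov criterion [13], [14]: stability on $\mathcal X$ holds if and only if $\mathcal L^*_{\mathbf K}\mathbf P$ is negative definite on $\mathcal X$ for some $\mathbf P\ge0$ in $\mathbb S_{\mathcal X}$. In that case $-(\mathcal L_{\mathbf K}^*)^{-1}$ preserves the semidefinite order.

**Lemma 2.1.**

(a) Let $0\le\Sigma\in\mathbb S$ and $\mathcal X=\operatorname{ran}\Sigma$. Then $\mathbf K$ preserves $\mathcal X$ if and only if $\operatorname{ran}\mathcal L_{\mathbf K}\Sigma\subset\mathcal X$. If $\mathcal L_{\mathbf K}\Sigma\le-\varepsilon\Sigma$ with $\varepsilon>0$, then $\mathbf K$ preserves $\mathcal X$ and is stable on it.

(b) If $0\le Z\in\mathbb T$ and $\mathbf K=Z_{21}Z_{11}^\dagger$, then $Z_{11}^{\mathbf K}\le Z$ and $\mathcal L_{\mathbf K}Z_{11}\le\mathcal GZ$.

(c) Under (RPDC), if $u$ is admissible at $x$, some gain $\mathbf K$ is admissible at $x$ with $J(x;\mathbf K)\le J(x;u)$.

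*Proof.* (a) For $a\perp\mathcal X$,
$$a^\top(\mathcal L_{\mathbf K}\Sigma)a=\sum_k|\Sigma^{1/2}(\mathbf C_k+\mathbf D_k\mathbf K)^\top a|^2.$$
When this vanishes, $(\mathcal L_{\mathbf K}\Sigma)a=\Sigma(\mathbf A+\mathbf{BK})^\top a$. This proves the equivalence. The inequality gives $0\le e^{s\mathcal L_{\mathbf K}}\Sigma\le e^{-\varepsilon s}\Sigma$, which yields both the range inclusion and stability.

(b) By the Schur complement, $Z=Z_{11}^{\mathbf K}+\operatorname{diag}(O,U)$ with $U\ge0$. Also $\mathcal G\operatorname{diag}(O,U)=\sum_k\mathbf D_kU\mathbf D_k^\top\ge0$.

(c) Apply (b) to $Z^u$. By (2), $\mathcal L_{\mathbf K}Z^u_{11}\le-\Sigma_x$. Hence $\Sigma=\int_0^\infty e^{s\mathcal L_{\mathbf K}}\Sigma_x\,ds\le Z_{11}^u$. Thus $\Sigma^{\mathbf K}\le Z^u$, and (2) compares the costs. ∎

The invertibility hypothesis of [1] cannot simply be deleted. Consider $n=2$, $m=1$ and
$$B=\widehat B=e_2,\quad\widehat A=-I,\quad\widehat C=e_1e_1^\top,\quad C=O,\quad D=\widehat D=0,\quad\Lambda=I.\tag{3}$$

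**Proposition 2.1.** In (3) let $A=\begin{pmatrix}-1&a\\0&-1\end{pmatrix}$, with only $a\in\mathbb R$ unknown. Suppose a deterministic rule starts from the stabilizer $\mathbf K^{(0)}=O$. Suppose it selects each new gain from the closed-loop laws of the earlier constant gains at deterministic initial states. Then, for some $a$, either a selected gain has infinite cost at $e_1$, or $\inf_iJ(e_1;\mathbf K^{(i)})>V(e_1)$.

*Proof.* Write $K=(k_1,k_2)$. While $k_1=0$, we have $Y_2\equiv0$ and the observations do not depend on $a$. So the first gain with $k_1\ne0$, if there is one, is the same for all $a$. Choose $a$ with $\det(A+BK)=1-k_2-ak_1<0$. Then $A+BK$ has a positive eigenvalue, and its left eigenvector $w$ has $w_1\neq0$. From $x=e_1$, the variance of $w^\top Y$ grows exponentially.

Otherwise $k_1=0$ always. At $x=e_1$ the diffusion term is $e^{-s}e_1$ under every control, so the costs of $(Y,v)$ and $(\bar X,\bar u)$ decouple. The former equals $1/4$ when $k_1=0$. Its minimum is $P_{11}/2$, where $P>0$ solves $A^\top P+PA+I=PBB^\top P$. Two entries of this equation read
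$$2P_{11}=1-P_{12}^2,\qquad aP_{11}=(2+P_{22})P_{12}.$$
For $a\ne0$ they force $P_{11}<1/2$. ∎

## III. An Off-Policy Reinforcement Learning Algorithm for the MFC-LQ Problem

Fix $T>0$ and initial states $x_1,\dots,x_N$, where $N=1$ is allowed. Let $L=dp$. Draw independent pairs $(\mathbf K_l,h_l)$, $l=1,\dots,L$, of a gain and a duration in $(0,T/L]$, each pair having a density. Put $s_l=h_1+\dots+h_l$ and $s_0=0$.

From each $x_j$, run (1) with gain $\mathbf K_l$ on $[s_{l-1},s_l)$. These gains need not be stabilizers. With $\Sigma_j=\operatorname{diag}(\operatorname{Cov}X_j,\bar X_j\bar X_j^\top)$, record
$$\Omega_{jl}=\int_{s_{l-1}}^{s_l}\Sigma_j\,ds,\qquad Z_{jl}=\Omega_{jl}^{\mathbf K_l},\qquad\Delta_{jl}=\Sigma_j(s_l)-\Sigma_j(s_{l-1})=\mathcal GZ_{jl}.\tag{4}$$

Let $\mathfrak A$ be the unital algebra generated by all the operators $\mathcal L_{\mathbf K}$, and define
$$\mathcal M=\sum_j\mathfrak A\Sigma_{x_j},\qquad\mathcal Z=\operatorname{span}\{\Sigma^{\mathbf K}:\Sigma\in\mathcal M,\ \mathbf K\text{ a gain}\}.$$
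A full-rank condition would demand that the data span $\mathbb T$. The smaller space $\mathcal Z$ turns out to be enough, and it is attained for every system.

**Lemma 3.1.** Almost surely, the $Z_{jl}$ span $\mathcal Z$. Consequently the $\Omega_{jl}$ span $\mathcal M$.

*Proof.* It suffices to take $N=1$, and we drop $j$. Since $e^{\pm h\mathcal L_{\mathbf K}}\in\mathfrak A$, the data lie in $\mathcal Z$ and $\mathfrak A\Sigma(s_l)=\mathcal M$ for each $l$. Consider the span of all products of at most $k$ operators $\mathcal L_{\mathbf K}$ applied to $\Sigma(s_l)$. It grows strictly with $k$ until it equals $\mathcal M$, so $k=d-1$ suffices.

Condition on the first $l$ pairs, and suppose the first $l$ data matrices do not span $\mathcal Z$. Take $\Theta$ orthogonal to them but not to $\mathcal Z$. Its inner product with data matrix number $l+d$ is
$$\int_0^{h_{l+d}}\Big\langle\Theta,\big(e^{r\mathcal L_{\mathbf K_{l+d}}}e^{h_{l+d-1}\mathcal L_{\mathbf K_{l+d-1}}}\cdots e^{h_{l+1}\mathcal L_{\mathbf K_{l+1}}}\Sigma(s_l)\big)^{\mathbf K_{l+d}}\Big\rangle\,dr.$$
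This is an entire function of the next $d$ pairs. Suppose it vanished identically. Differentiate once in $h_{l+d}$ and once in each of $k$ other durations, and set all durations to zero. For $0\le k\le d-1$ this gives $\Theta\perp\mathcal Z$, a contradiction.

The function is therefore almost surely nonzero. Each block of $d$ pairs enlarges the span until it equals $\mathcal Z$, and $p$ blocks suffice. ∎

By (4), the data determine $\mathcal G$ on $\mathcal Z$, and hence every $\mathcal L_{\mathbf K}$ on $\mathcal M$. Call $Z\in\mathcal Z$ a *certificate* if
$$Z\ge0\quad\text{and}\quad\mathcal GZ\le-\varepsilon Z_{11}\ \text{ for some }\varepsilon>0.$$
Zero is a certificate, and so is any sum of certificates.

> **Algorithm 1: Off-Policy Iteration for Problem (MFC-LQ)**
>
> 1. **Exploration.** Collect the data (4).
> 2. **Initialization.** Choose a certificate $Z^\circ$ for which $\Sigma^\circ=Z_{11}^\circ$ has maximal rank, and let $\mathbf K^{(0)}=Z_{21}^\circ(\Sigma^\circ)^\dagger$. If a stabilizer is known, one may instead take it as $\mathbf K^{(0)}$, with $\Sigma^\circ=\sum_{j,l}\Omega_{jl}$.
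> 3. **Feasibility test.** Let $\mathcal X=\operatorname{ran}\Sigma^\circ$. Stop if some $(0,x_j)\notin\mathcal X$. Otherwise set $i=0$ and
> $$\mathcal K=\{\mathbf K:\operatorname{ran}\mathcal L_{\mathbf K}\Sigma^\circ\subset\mathcal X,\ \mathbf K=\mathbf K^{(0)}\text{ on }\mathcal X^\perp\}.$$
> 4. **Policy Evaluation.** Take any solution $(\mathbf P^{(i+1)},\Theta^{(i+1)})\in\mathbb S\times\mathbb T$ of
> $$\langle\Theta-\Lambda,Z_{jl}\rangle=\langle\mathbf P,\Delta_{jl}\rangle\ \ \text{for all }j,l,\qquad\langle\Theta,\Sigma^{\mathbf K^{(i)}}\rangle=0\ \ \text{for all }\Sigma\in\mathcal M\cap\mathbb S_{\mathcal X}.\tag{5}$$
> 5. **Policy Improvement.** Set
> $$\mathbf K^{(i+1)}=\arg\min_{\mathbf K\in\mathcal K}\big\langle\Theta^{(i+1)},(\Sigma^\circ)^{\mathbf K}\big\rangle.\tag{6}$$
> Increase $i$ by one and return to step 4.

The certificate can be found from at most $2n+1$ linear matrix inequalities. Start with $\mathcal X_0=\mathbb R^{2n}$. Take a relative interior point $Z$ of
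$$\{Z\in\mathcal Z:Z\ge0,\ \mathcal GZ\le0,\ \operatorname{ran}Z_{11}\subset\mathcal X_k\},$$
and set $\mathcal X_{k+1}=\mathcal X_k\cap\operatorname{ran}\mathcal GZ$. Such a point maximizes the ranges of $Z_{11}$ and $\mathcal GZ$, so by induction each cone contains all certificates. When $\mathcal X_{k+1}=\mathcal X_k$, the point is itself a certificate.

Under either initialization the following holds.

**(P)** $\Sigma^\circ\in\mathcal M$; the gain $\mathbf K^{(0)}$ preserves $\mathcal X$ and is stable on it; and $\operatorname{ran}Z_{11}\subset\mathcal X$ for every certificate $Z$.

For the first initialization, use Lemma 2.1(a), (b) and the fact that $Z+Z^\circ$ is a certificate. For the second, the $\Omega_{jl}\ge0$ span $\mathcal M$, so $\mathcal M\subset\mathbb S_{\mathcal X}$ and every gain preserves $\mathcal X$.

Let $\Pi$ and $\Pi_u$ be the orthogonal projections onto $\mathcal X$ and onto $\{w:\mathbf Bw,\mathbf D_1w,\mathbf D_2w\in\mathcal X\}$. Both are block diagonal. By Lemma 2.1(a), $\mathcal K$ is the affine space
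$$\mathcal K=\{\mathbf K^{(0)}+\Pi_u\mathbf K'\Pi:\mathbf K'\text{ a gain}\}.$$

As in [1], we first study a model-based recursion. For $\mathbf K\in\mathcal K$ and $\mathbf P\in\mathbb S_{\mathcal X}$, define $\mathcal Q_{\mathbf K}(\mathbf P)\in\mathbb S_{\mathcal X}$ by
$$\langle\mathcal Q_{\mathbf K}(\mathbf P),\Sigma\rangle=\langle\Lambda,\Sigma^{\mathbf K}\rangle+\langle\mathbf P,\mathcal L_{\mathbf K}\Sigma\rangle,\qquad\Sigma\in\mathbb S_{\mathcal X}.$$
If $\mathbf K$ is stable on $\mathcal X$, let $\mathbf P_{\mathbf K}$ be the unique zero of $\mathcal Q_{\mathbf K}$. Let $\Psi(\mathbf K)$ be the gain $\mathbf K'\in\mathcal K$ that minimizes $\mathcal Q_{\mathbf K'}(\mathbf P_{\mathbf K})$ in the semidefinite order. The **Lyapunov recursion** on $\mathcal X$ is $\mathbf K^{(i+1)}=\Psi(\mathbf K^{(i)})$.

**Theorem 3.1.** Under (RPDC), the recursion is well defined, all its gains are stable on $\mathcal X$, and $\mathbf P_{\mathbf K^{(i)}}$ is nonincreasing. The gains converge to some $\mathbf K^*\in\mathcal K$ that is stable on $\mathcal X$. The matrix $\mathbf P^*=\mathbf P_{\mathbf K^*}$ satisfies $\mathcal Q_{\mathbf K}(\mathbf P^*)\ge0$ for all $\mathbf K\in\mathcal K$. On each compact set of gains in $\mathcal K$ that are stable on $\mathcal X$,
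$$|\mathbf P_{\mathbf K}-\mathbf P^*|+|\Psi(\mathbf K)-\mathbf K^*|\le c\,|\mathbf K-\mathbf K^*|^2.\tag{7}$$

*Proof.* Replacing $(\Lambda,\mathbf P)$ by $(\Lambda_\circ,\mathbf P-\Pi\mathbf P_\circ\Pi)$ leaves $\mathcal Q_{\mathbf K}(\mathbf P)$ unchanged. So we may assume $\Lambda>0$.

For $\mathbf P\ge0$, put $\Theta=\Lambda+\mathcal G^*\mathbf P$. Then $\Theta_{22}=\mathbf R+\sum_k\mathbf D_k^\top\mathbf P\mathbf D_k>0$. The gain
$$\kappa(\mathbf P)=\mathbf K^{(0)}-(\Pi_u\Theta_{22}\Pi_u)^\dagger(\Theta_{21}+\Theta_{22}\mathbf K^{(0)})\Pi$$
belongs to $\mathcal K$ and depends smoothly on $\mathbf P$. Completing the square gives, for $\mathbf K\in\mathcal K$,
$$\mathcal Q_{\mathbf K}(\mathbf P)=\mathcal Q_{\kappa(\mathbf P)}(\mathbf P)+(\mathbf K-\kappa(\mathbf P))^\top\Theta_{22}(\mathbf K-\kappa(\mathbf P)).\tag{8}$$

If $\mathbf K$ is stable on $\mathcal X$, then $\mathbf P_{\mathbf K}\ge0$. By (8), $\mathbf K'=\Psi(\mathbf K)=\kappa(\mathbf P_{\mathbf K})$ and $\mathcal Q_{\mathbf K'}(\mathbf P_{\mathbf K})\le0$. Since $\Lambda>0$, the matrix $\mathcal L^*_{\mathbf K'}\mathbf P_{\mathbf K}$ is negative definite on $\mathcal X$. Thus $\mathbf K'$ is stable on $\mathcal X$. Moreover, $\mathcal L_{\mathbf K'}^*(\mathbf P_{\mathbf K}-\mathbf P_{\mathbf K'})\le0$ gives $\mathbf P_{\mathbf K'}\le\mathbf P_{\mathbf K}$.

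Therefore $\mathbf P_{\mathbf K^{(i)}}$ decreases to some $\mathbf P^*\ge0$, and $\mathbf K^{(i)}\to\mathbf K^*=\kappa(\mathbf P^*)$. In the limit $\mathcal Q_{\mathbf K^*}(\mathbf P^*)=0$, so $\mathbf K^*$ is stable on $\mathcal X$. Now (8) reads
$$\mathcal Q_{\mathbf K}(\mathbf P^*)=(\mathbf K-\mathbf K^*)^\top\Theta_{22}^*(\mathbf K-\mathbf K^*)\ge0.$$
Finally, $\mathbf P_{\mathbf K}-\mathbf P^*=-(\mathcal L_{\mathbf K}^*)^{-1}\mathcal Q_{\mathbf K}(\mathbf P^*)$. The inverse is bounded on the compact set and $\kappa$ is locally Lipschitz, which proves (7). ∎

We can now prove the convergence of Algorithm 1.

**Theorem 3.2.** Assume (RPDC). Let the coefficients of (1), the horizon $T>0$ and the states $x_1,\dots,x_N$ be arbitrary. With the exact data (4), the following hold almost surely.

(i) Algorithm 1 stops in step 3 if and only if some $x_j$ has no admissible control.

Suppose that it does not stop.

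(ii) Equations (5) are solvable at every step. Problem (6) has a unique minimizer, which equals $\Psi(\mathbf K^{(i)})$ whichever solution of (5) is used.

(iii) For every $x\in\operatorname{span}\{x_1,\dots,x_N\}$, all $\mathbf K^{(i)}$ are admissible at $x$, their costs are nonincreasing, and $\mathbf K^*$ generates the unique optimal control. There are $c>0$ and $\rho\in(0,1)$, independent of $i$ and $x$, such that
$$|\mathbf K^{(i+1)}-\mathbf K^*|\le c\,|\mathbf K^{(i)}-\mathbf K^*|^2,\qquad0\le J(x;\mathbf K^{(i)})-V(x)\le c\,\rho^{2^i}|x|^2.$$

(iv) If $\mathbf K^{(0)}$ is a stabilizer, so are all $\mathbf K^{(i)}$ and $\mathbf K^*$. Suppose in addition that the $x_jx_j^\top$ span $\mathcal S^n$ and that $\widehat C+\widehat D\widehat K$ is invertible for at least one $\widehat K$. Then $\mathbf P^{(i)}$ is unique, coincides with the Lyapunov recursion of [1], and converges to the stabilizing solution of the GAREs.

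*Proof.* (i) If $(0,x)\in\mathcal X$, then $\Sigma_x\in\mathbb S_{\mathcal X}$. So every gain stable on $\mathcal X$ is admissible at $x$.

Conversely, let $u$ be admissible at $x_j$, and take $\mathbf K$ from Lemma 2.1(c). The function $e^{s\mathcal L_{\mathbf K}}\Sigma_{x_j}$ is an integrable exponential polynomial, so it decays exponentially. For small $\varepsilon>0$,
$$\Sigma'=\int_0^\infty e^{\varepsilon s}e^{s\mathcal L_{\mathbf K}}\Sigma_{x_j}\,ds\in\mathcal M,\qquad\mathcal L_{\mathbf K}\Sigma'=-\varepsilon\Sigma'-\Sigma_{x_j}.$$
Thus $(\Sigma')^{\mathbf K}$ is a certificate. By (P), $(0,x_j)\in\mathcal X':=\operatorname{ran}\Sigma'\subset\mathcal X$.

(ii) Suppose inductively that $\mathbf K^{(i)}\in\mathcal K$ is stable on $\mathcal X$. Then $\mathbf P=\mathbf P_{\mathbf K^{(i)}}$ and $\Theta=\Lambda+\mathcal G^*\mathbf P$ solve (5).

Let $(\mathbf P,\Theta)$ be any solution. By (4) and Lemma 3.1,
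$$\langle\Theta,\Sigma^{\mathbf K}\rangle=\langle\Lambda,\Sigma^{\mathbf K}\rangle+\langle\mathbf P,\mathcal L_{\mathbf K}\Sigma\rangle\quad\text{for all }\Sigma\in\mathcal M\text{ and all gains }\mathbf K.\tag{9}$$
The second part of (5) now says that $\mathbf P-\mathbf P_{\mathbf K^{(i)}}$ is orthogonal to $\mathcal L_{\mathbf K^{(i)}}(\mathcal M\cap\mathbb S_{\mathcal X})$. By invariance and stability, this space equals $\mathcal M\cap\mathbb S_{\mathcal X}$. It contains $\mathcal L_{\mathbf K}\Sigma^\circ$ for every $\mathbf K\in\mathcal K$. So by (9), the objective in (6) equals
$$\big\langle\mathcal Q_{\mathbf K}(\mathbf P_{\mathbf K^{(i)}}),\Sigma^\circ\big\rangle.$$
Since $\Sigma^\circ$ is positive definite on $\mathcal X$, (8) shows that $\Psi(\mathbf K^{(i)})$ is its only minimizer. Theorem 3.1 completes the induction.

(iii) Let $(0,x)\in\mathcal X$, let $\mathbf K\in\mathcal K$ be admissible at $x$, and put $\Sigma=\int_0^\infty e^{s\mathcal L_{\mathbf K}}\Sigma_x\,ds$. For every $\mathbf P\in\mathbb S_{\mathcal X}$,
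$$J(x;\mathbf K)=\langle\mathbf P,\Sigma_x\rangle+\langle\mathcal Q_{\mathbf K}(\mathbf P),\Sigma\rangle.\tag{10}$$
Hence $J(x;\mathbf K^{(i)})=\langle\mathbf P_{\mathbf K^{(i)}},\Sigma_x\rangle$, and $\mathbf K^*$ is optimal among the admissible gains in $\mathcal K$.

Now take any $u$ admissible at $x_j$, with $\mathbf K$ and $\mathcal X'$ as in (i). By Lemma 2.1(a), $\mathbf K$ preserves $\mathcal X'$. Redefine it to equal $\mathbf K^{(0)}$ on $(\mathcal X')^\perp$. This puts it in $\mathcal K$ without changing its trajectory from $x_j$. Therefore $J(x_j;\mathbf K^*)\le J(x_j;\mathbf K)\le J(x_j;u)$.

The admissible pairs $(x,u)$ form a vector space on which $J$ is a quadratic form. By (2), $J$ is positive definite on the subspace $\{x=0\}$. So an optimal control is unique, and it is characterized by $J$-orthogonality of $(x,u)$ to that subspace. This condition is linear, so optimality of $\mathbf K^*$ extends to the span of the $x_j$. The estimates follow from (7) and (10).

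(iv) A gain preserving $\mathcal X$ gives a block triangular system. It is a stabilizer exactly when the systems on $\mathcal X$ and on $\mathbb R^{2n}/\mathcal X$ are both mean-square stable. Indeed, if $\mathbf P'$ and $\mathbf P''$ are Lyapunov matrices for these, then $\mathbf P'+\lambda\mathbf P''$ is one for the whole system when $\lambda$ is large. All gains in $\mathcal K$ induce the same quotient system, which proves the first claim.

Under the further assumptions, $\mathcal M$ contains all $\Sigma_x$ and $\mathcal L_{\mathbf K}\Sigma_x$, so $\mathcal M=\mathbb S$. The certificate $(-\mathcal L_{\mathbf K^{(0)}}^{-1}I)^{\mathbf K^{(0)}}$ shows that $\mathcal X=\mathbb R^{2n}$. The proof of (ii) then gives $\mathbf P^{(i+1)}=\mathbf P_{\mathbf K^{(i)}}$, and $\mathcal K$ consists of all gains. The limiting relation $\min_{\mathbf K}\mathcal Q_{\mathbf K}(\mathbf P^*)=0$, with $\Theta_{22}^*>0$, is the pair of GAREs. ∎

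## IV. Implementation With Finitely Many Trajectories

Like [1, Theorem 3.4], Theorem 3.2 uses exact covariances. We now replace them by observed paths.

### A. One Trajectory

Let $\beta$ and $\eta$ be $m$-dimensional Brownian motions generated by the learner, with $W,\beta,\eta$ independent. The path $\eta$ is drawn beforehand and held fixed in the mean-field expectation. The path $\beta$ is a private probing noise, averaged out together with $W$. Start from $x=0$ and apply $u=v+\bar u$, where
$$v(s)=\int_0^s\beta\,dr,\qquad\bar u(s)=\int_0^s\eta\,dr.\tag{11}$$
We observe $X$ and $\bar X$, the two signals that the optimal feedback itself uses. Here $\bar X$ depends only on $\widehat A$, $\widehat B$ and $\eta$, so it carries no information about $A,B,C,D,\widehat C,\widehat D$.

**Theorem 4.1.** Let $(\widehat A,\widehat B)$ be controllable and $T>0$. Almost surely, one exact record of $(X,\bar X,\beta,\eta)$ on $[0,T]$ under (11) determines the data (4), for all initial states and all gain schedules. The reconstruction uses no coefficient of (1). Hence, under (RPDC), all conclusions of Theorem 3.2 hold with this record as the only observation.

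*Proof.* Let $\mathcal V$ be the smallest subspace that is invariant under $A,C$ and contains the ranges of $B,D,\widehat C,\widehat D$. Under every control, $Y$ stays in $\mathcal V$. Write $z=(Y,v)\in\mathcal V\times\mathbb R^m$ and $\zeta=(z,\bar X,\bar u)$. Then (1) reads
$$dY=Fz\,ds+\Gamma\zeta\,dW,$$
with linear maps $F,\Gamma$ defined on these spaces. The data (4) depend only on $\widehat A$, $\widehat B$, $\mathcal V$, $F$ and $\pm\Gamma$. We recover these in turn.

*Step 1: nondegeneracy.* The process $\chi=(\zeta,\beta,\eta)$ lives in $\mathbb V=\mathcal V\times\mathbb R^{n+4m}$. It solves a linear equation
$$d\chi=\mathsf A\chi\,ds+\mathsf C\chi\,dW+\mathsf B\,d(\beta,\eta).$$
Consider a subspace that contains $\operatorname{ran}\mathsf B$ and is invariant under $\mathsf A,\mathsf C$. It contains the $v$ and $\bar u$ directions. By controllability it contains the $\bar X$ directions, and by the definition of $\mathcal V$ it contains the $Y$ directions. So it equals $\mathbb V$.

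Let $d\Phi=\mathsf A\Phi\,ds+\mathsf C\Phi\,dW$ with $\Phi(0)=I$. From any deterministic starting point, and given $W$, the vector $\chi(s)$ is Gaussian with covariance $\Phi(s)G(s)\Phi(s)^\top$, where
$$G(s)=\int_0^s\Phi^{-1}\mathsf B(\Phi^{-1}\mathsf B)^\top dr.$$
By Blumenthal's law, $\mathcal H=\bigcap_{s>0}\operatorname{ran}G(s)$ is almost surely deterministic. If $a\perp\mathcal H$, then $a^\top\Phi^{-1}\mathsf B=0$ up to a positive stopping time. Consider the vectors $b$ for which $a^\top\Phi^{-1}b=0$ up to that time. Since
$$d\Phi^{-1}=-\Phi^{-1}(\mathsf A-\mathsf C^2)\,ds-\Phi^{-1}\mathsf C\,dW,$$
they form a subspace invariant under $\mathsf C$ and $\mathsf A$. It contains $\operatorname{ran}\mathsf B$, so it equals $\mathbb V$, and $a=0$. Thus $G(s)>0$ for all $s>0$. This has two consequences.

(a) Almost surely, no nonzero polynomial on $\mathbb V$ vanishes along $\chi([0,T])$. To see this, take a basis $\phi_1,\dots,\phi_k$ of the polynomials up to a given degree, and times $0<t_1<\dots<t_k\le T$. By the Markov property, $(\chi(t_1),\dots,\chi(t_k))$ has a density. Hence $\det(\phi_i(\chi(t_j)))\ne0$ almost surely.

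(b) Let $\ell:\mathbb V\to\mathbb R^2$ be linear and onto. From any starting point, $1/|\ell\chi|$ is almost surely locally integrable on $(0,\infty)$. Indeed, given $W$, the planar density of $\ell\chi(s)$ is bounded locally uniformly in $s>0$. The same is then true of $\mathbb E[\,|\ell\chi(s)|^{-1}\mid W]$.

*Step 2: the mean dynamics and the diffusion.* By (a), $\mathcal V$ is the span of the observed values of $Y$. Also by (a), the identity $\dot{\bar X}=\widehat A\bar X+\widehat B\bar u$ determines $\widehat A$ and $\widehat B$.

Quadratic variations and the Itô integrals below are almost sure limits of dyadic sums of the record. The quadratic variation of $Y$ gives $\sigma\sigma^\top$ along the path, where $\sigma=\Gamma\zeta$. By (a), it determines the polynomial map $\zeta\mapsto\Gamma\zeta\zeta^\top\Gamma^\top$. This determines $\pm\Gamma$, because a real vector space is not the union of two proper subspaces.

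If $[\widehat C\ \widehat D]=O$, every gain schedule gives $Y\equiv0$, and (4) is already determined. Assume from now on that $[\widehat C\ \widehat D]\ne O$.

*Step 3: the drift when $\operatorname{rank}\Gamma\ge2$.* The observed matrix $\Xi=|\sigma|^2I-\sigma\sigma^\top$ annihilates $\sigma$. Therefore
$$\int_0^s\Xi\,dY=\int_0^s\Xi Fz\,dr,\qquad0\le s\le T.$$
Suppose $F'$ satisfies the same equations. By (a), the polynomial $\Xi(F-F')z$ vanishes identically. So $(F-F')z=\theta(\zeta)\Gamma\zeta$ for a scalar $\theta(\zeta)$ whenever $\Gamma\zeta\neq0$.

If $\Gamma\zeta$ and $\Gamma\zeta'$ are linearly independent, additivity gives $\theta(\zeta)=\theta(\zeta+\zeta')=\theta(\zeta')$. If they are nonzero and parallel, compare both with a third point whose image is independent of them. Thus $\theta$ is constant. Taking $z=0$ and $\widehat C\bar X+\widehat D\bar u\ne0$ gives $\theta=0$. Hence $F'=F$.

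*Step 4: the drift when $\operatorname{rank}\Gamma=1$.* Write $\Gamma\zeta=b\,\gamma(\zeta)$, with $b\in\mathcal V$ and a linear functional $\gamma$, and put $g(s)=\gamma(\zeta(s))$. We read off the drift at the zeros of $g$.

The processes $v,\bar X,\bar u$ are $C^1$. So $dg=\mu\,ds+\alpha g\,dW$, with $\mu$ continuous and $\alpha=\gamma(b,0,0,0)$. Let $\mathcal E(s)=\exp(\alpha W(s)-\alpha^2s/2)$. Then $f=g/\mathcal E$ is $C^1$. With $M(s)=\int_0^s\mathcal E\,dW$, integration by parts gives
$$\int_0^sg\,dW=f(s)M(s)-\int_0^sMf'\,dr.$$
At any zero $\tau$ of $g$ we have $f(\tau)=0$, so the right side has derivative zero there. Thus $\zeta$ is differentiable at every such $\tau$, and
$$Y'(\tau)=Fz(\tau).\tag{12}$$
The zeros of $g$ are those of the observed matrix $\sigma\sigma^\top$. It remains to show that the vectors $z(\tau)$ span $\mathcal V\times\mathbb R^m$.

Changing the sign of $(\beta,\eta)$ changes the sign of $g$, and $g(s)$ has a density. So $\mathbb P(g(s)>0)=\mathbb P(g(s)<0)=1/2$ for $s>0$. By Fatou's lemma and Blumenthal's law, $g$ takes both signs arbitrarily near time $0$. It therefore has infinitely many zeros in $(0,T)$.

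For rational $r>0$, let $\mathcal H_r$ be the span of $z(\tau)$ over the zeros $\tau\le r$. If $\mathcal H_r$ is proper, choose a unit vector $\lambda\in\mathcal V\times\mathbb R^m$ orthogonal to it, measurably in the past up to $r$. The map $\ell\chi=(\gamma(\zeta),\lambda^\top z)$ is onto $\mathbb R^2$, because $\gamma$ depends nontrivially on $(\bar X,\bar u)$. By the Markov property and (b), $1/|\ell\chi|$ is locally integrable on $(r,\infty)$.

A zero $\tau>r$ of $g$ with $\lambda^\top z(\tau)=0$ would give $|\ell\chi(s)|=O(|s-\tau|)$, which contradicts this integrability. So, almost surely and for all rational $r$, either $\mathcal H_r$ is the whole space or every later zero has $z(\tau)\notin\mathcal H_r$. Take $n+m$ zeros in $(0,T)$ and separate them by rationals. The span grows at each of them until it is full. Hence (12) determines $F$. ∎

This theorem describes the information contained in one path. Its proof relies on scalar noise and error-free continuous observation, and we make no claim about measurement error.

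### B. Sample Averages

Suppose now that a stabilizer $\mathbf K^{(0)}$ is known, and use the second initialization. Then $\mathcal M\cap\mathbb S_{\mathcal X}=\mathcal M$, so the second part of (5) may be imposed at $\Sigma=\Omega_{jl}$. The update (6) is $\mathbf K^{(0)}+\mathbf U$, where the gain $\mathbf U$ is the least-norm solution of
$$\Theta_{22}\mathbf U\Sigma^\circ=-(\Theta_{21}+\Theta_{22}\mathbf K^{(0)})\Sigma^\circ.\tag{13}$$

In (4), use the sample mean and covariance of $H$ independent paths from each $x_j$. Vectorize (5) and (13), and solve both by the pseudoinverse after discarding singular values below $H^{-1/4}$. Denote the resulting update by $\widetilde\Psi$ and its iterates by $\widetilde{\mathbf K}^{(i)}$.

**Theorem 4.2.** Assume (RPDC), let $\mathbf K^{(0)}$ be a stabilizer, and fix a schedule for which Lemma 3.1 holds. There are $c>0$ and $\rho\in(0,1)$, depending on the problem, the $x_j$, the schedule and $\mathbf K^{(0)}$, with the following property. If $\delta\in(0,1)$ and $H\ge c\delta^{-2}$, then with probability at least $1-\delta$ all $\widetilde{\mathbf K}^{(i)}$ are stabilizers and
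$$J(x;\widetilde{\mathbf K}^{(i)})-V(x)\le c\Big(\frac1{H\delta}+\rho^{2^i}\Big)|x|^2,\qquad i\ge0,\quad x\in\operatorname{span}\{x_j\}.$$

*Proof.* Consider exact data and any stabilizer $\mathbf K$ in place of $\mathbf K^{(i)}$. The argument following (9) shows that the homogeneous part of (5) has kernel $\mathcal M^\perp\times\mathcal Z^\perp$. By (8), that of (13) has kernel $\{\mathbf U:\mathbf U\Sigma^\circ=0\}$. Both ranks are therefore constant, and the exact update is smooth in $\mathbf K$.

The update and the costs depend only on the restriction of $\mathbf K$ to $\mathcal X$, that is, on the orthogonal projection of $\mathbf K$ onto $\mathcal K$. So we may still call the update $\Psi$ and use (7). Fix a compact neighborhood of $\{\mathbf K^{(i)}\}\cup\{\mathbf K^*\}$ consisting of stabilizers.

Fourth moments are bounded on $[0,T]$. By Chebyshev's inequality, with probability at least $1-\delta$ all data errors are at most $c(H\delta)^{-1/2}$. For $H\ge c\delta^{-2}$ with $c$ large, Weyl's inequality shows that truncation restores the exact ranks, uniformly on the neighborhood. For matrices of equal rank, Wedin's bound [24] in the spectral norm gives
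$$\|\widetilde M^\dagger-M^\dagger\|\le2\|\widetilde M^\dagger\|\,\|M^\dagger\|\,\|\widetilde M-M\|.$$
Applying it to (5) and then to (13) yields $|\widetilde\Psi-\Psi|\le b:=c(H\delta)^{-1/2}$ on the neighborhood.

Choose $a$ so large that the ball of radius $1/a$ about $\mathbf K^*$ lies in the neighborhood, with $|\Psi(\mathbf K)-\mathbf K^*|\le a|\mathbf K-\mathbf K^*|^2$ on it. Choose $i_0$ with $|\mathbf K^{(i_0)}-\mathbf K^*|\le1/(8a)$. By smoothness, $|\widetilde{\mathbf K}^{(i)}-\mathbf K^{(i)}|\le cb$ for $i\le i_0$, once $b$ is small.

Put $\epsilon_i=|\widetilde{\mathbf K}^{(i)}-\mathbf K^*|$. After enlarging the constant in the condition on $H$, we have $\epsilon_{i_0}\le1/(4a)$ and $8ab\le1$. Induction on $\epsilon_{i+1}\le a\epsilon_i^2+b$ gives
$$\epsilon_{i_0+k}\le2b+\frac{2^{-2^k}}{2a}.$$
All iterates thus stay in the neighborhood, and (7) and (10) give the cost bound. ∎

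### C. Examples

The first example shows that controllability cannot be dropped from Theorem 4.1, and that an error of order $1/H$ can then be unavoidable.

**Proposition 4.1.** In (3) let $A=\begin{pmatrix}-a&0\\1&-1\end{pmatrix}$ with $a\in[1,2]$. Let a gain $\mathbf K$ be computed from $H$ independent records of $(X,\bar X,u)$ on $[0,T]$. Suppose each run uses a preassigned initial state and gain schedule, plus a probing signal independent of the noise. Then for some $a$, with probability at least $1/4$,
$$J(e_1;\mathbf K)-V(e_1)\ge c/H,$$
where $c>0$ depends only on $T$.

*Proof.* The means do not depend on $a$. The coordinate $Y_1$ is a known multiple of the process $\Upsilon$ given by $d\Upsilon=-a\Upsilon\,ds+e^{-s}dW$, $\Upsilon(0)=0$. Each record is a function of $\Upsilon$ and the probing signal, and this function does not involve $a$.

Since $\mathbb E\Upsilon(s)^2\le se^{-2s}$, Girsanov's theorem bounds the relative entropy between parameters $a,a'$ by $H(a-a')^2T^2/4$. Take $a=1$ and $a'=1+(1+T)^{-1}H^{-1/2}$. By Pinsker's inequality, the total variation distance is below $1/2$.

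The Riccati equation gives
$$K^*=-(\sqrt2-1)\big((a+\sqrt2)^{-1},\,1\big).$$
The two optimal gains are therefore at distance at least $cH^{-1/2}$. So under one of the two parameters, $|K-K^*|\ge cH^{-1/2}$ with probability at least $1/4$.

An inadmissible gain has infinite cost. For an admissible one, with $\|\cdot\|^2=\mathbb E\int_0^\infty|\cdot|^2ds$,
$$J-V=J(0;u-u^*)\ge\|Y-Y^*\|^2+\|v-v^*\|^2\ge\frac{\|(K-K^*)Y^*\|^2}{1+|K|^2},$$
because $(K-K^*)Y^*=(v-v^*)-K(Y-Y^*)$. The pair $(A+BK^*,e_1)$ is controllable, so $\mathbb E\int_0^\infty Y^*Y^{*\top}ds\ge cI$ uniformly in $a\in[1,2]$. Hence $J-V\ge c\min\{1,|K-K^*|^2\}$. ∎

Finally, take $n=1$, $m=2$, $\Lambda=I$, $x_1=1$ and
$$dY=Y\,ds+\bar u_1\,dW,\qquad d\bar X=(\bar u_1+\bar u_2)\,ds.$$
A gain is admissible at $x\ne0$ exactly when $\widehat K=(0,-k)^\top$ with $k>0$. So (PDC) holds, and the system is stabilizable in the sense of [1, Definition 2.1]. Yet $\widehat C+\widehat D\widehat K=0$ for every admissible gain, and the first GARE, $2P+1=0$, has no positive solution. Proposition 2.1 and Theorem 3.1 of [1] should therefore be read with the stronger notion of stabilizer from Section II-B.

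Algorithm 1 applies without change. The upper block of $\mathcal GZ$ is twice the $Y$-entry of $Z$ plus its $\bar u_1$-entry, so both entries vanish in every certificate. Thus $\mathcal X=\{0\}\times\mathbb R$, and every gain in $\mathcal K$ has $\widehat K=(0,-k)^\top$. The iteration is
$$k\mapsto\frac{1+k^2}{2k}.$$
From $k=2$ it gives $5/4$, $41/40$, $3281/3280,\dots$, converging to $k^*=1$, and $V(x)=x^2$. Since $(\widehat A,\widehat B)$ is controllable, Theorem 4.1 supplies all the required data from one trajectory.
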